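# Decomposition by Convolution: Under Coverage, Smooth Dynamics Keep the Sample Complexity Exponent of Reinforcement Learning Below Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning in systems $s_{h+1}=F(s_h,a_h,\omega_h)$ with a $d$-dimensional state, finitely many actions, and dynamics and rewards that are smooth of order $\nu\ge1$. The noise is unobserved, has an unknown law, and may enter in any way. The optimal value functions need not be differentiable, so results for smooth Bellman operators do not apply. We determine the minimax rate under the standard coverage conditions, which hold automatically online when the horizon is fixed. Up to logarithms, an $\varepsilon$-optimal policy requires $\varepsilon^{-\gamma}$ samples, where
$$\gamma=2+\max\left\{\frac{d}{\nu+1},\ \frac{2(d-2)}{d+3-\frac{d-1}{\nu+1}}\right\}.$$
The rate is the same online, offline and with a generative model. For $\nu+1\le d/2$ it is the rate of smooth regression. For $\nu+1>d/2$ we have $\gamma<4$ in every dimension. For $d\ge3$, however, no amount of smoothness gives the parametric rate, since $\gamma\to4-10/(d+3)$ as $\nu\to\infty$.

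## 1 Introduction

In *reinforcement learning* (RL), the *sample complexity* is the amount of data needed to find a policy whose return is within $\varepsilon$ of the optimum. It scales as $\varepsilon^{-2}$ for finite *Markov decision processes* (MDPs; Azar et al., 2013) and for parametric families such as *linear MDPs* (Jin et al., 2020). For *Lipschitz MDPs* in dimension $d$ it scales as $\varepsilon^{-2-d}$ (Song and Sun, 2019; Sinclair et al., 2019). Many physical systems are much smoother than Lipschitz, and one would like to know whether this removes the dimension from the exponent.

Maran et al. (2024b) gave a positive answer for *weakly smooth MDPs*, whose Bellman optimality operator preserves the space $\mathcal C^{\nu,1}$. With a generative model, they obtained the optimal rate $\varepsilon^{-2-d/(\nu+1)}$, and they asked about the online and offline settings. Regret bounds are known for smooth Bellman operators (Maran et al., 2024a,c), and the minimax regret is known for transition densities in a Sobolev space (Hu and Simchi-Levi, 2026).

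These assumptions do not follow from smoothness of the dynamics, because the Bellman operator contains a maximum. Even for the system $s_{h+1}=s_h$ with zero reward, it maps $\sin(\pi s)\cos(\pi a)$ to $|\sin(\pi s)|$. Model-based methods avoid the problem by assuming a particular noise, such as additive Gaussian noise (Kakade et al., 2020). With general noise, the value functions are only Lipschitz and semiconvex. To our knowledge, the best exponent available from existing results is then $2+d/2$, whatever the value of $\nu$. It comes from inserting the entropy of convex functions (Bronshtein, 1976) into bounds for general function classes under coverage (Chen and Jiang, 2019; Xie et al., 2023).

**Our Contribution.** We show that smooth dynamics keep the exponent bounded, although the value functions have kinks, and we find its exact value $\gamma$ for every $d$ and $\nu\ge1$. One algorithm attains regret $\widetilde{\mathcal O}(K^{1-1/\gamma})$ in $K$ online episodes, and error $\widetilde{\mathcal O}(K^{-1/\gamma})$ from $K$ offline samples per stage (Theorem 3). No algorithm does better, even with a generative model (Theorem 4). For example, when $d=17$ the two exponents above are $19$ and $10.5$, while $\gamma\to3.5$ as $\nu\to\infty$. The result is statistical: the algorithm is not computationally efficient, and the hidden constants and logarithmic factors depend on $d$.

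**Remark 1.** Returning a uniformly chosen played policy turns regret $K^{1-1/\gamma}$ into expected error $K^{-1/\gamma}$. We therefore call $\gamma$ the sample complexity exponent in all settings.

## 2 Preliminaries

The state space is $\mathcal S=[-1,1]^d$, there are $A$ actions, and the horizon is $H$. At stage $h$, the transition kernel is $p_h$, and the observed reward lies in $[0,1]$ and has mean $R_h(s,a)$. Episodes start from a known state $s_1$. An unknown initial distribution is obtained by letting the first transition ignore its input.

**Value functions and Bellman operator.** Let $P_hV(s,a)=\int V\,dp_h(\cdot|s,a)$. The optimal values satisfy
$$Q_h^*=R_h+P_hV_{h+1}^*,\qquad V_h^*=\max_aQ_h^*(\cdot,a),\qquad V_{H+1}^*=0.$$
We write $V_h^\pi$ for the value of a policy $\pi$. For a candidate model $M$, the symbols $R^M,P^M,Q^M,V^M,\pi^M$ denote its rewards, transitions, optimal values and greedy optimal policy.

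**Agent's goal.** Online, the agent plays policies $\pi^1,\dots,\pi^K$ and suffers $\mathrm{Reg}_K=\sum_k(V_1^*-V_1^{\pi^k})(s_1)$. Offline, it receives $K$ independent transitions for each stage, with $(s,a)\sim\mu_h$, and returns a policy. With a generative model, it chooses the triples $(s,a,h)$ to query and then returns a policy.

Let $q_h^\pi$ be the law of $(s_h,a_h)$ under $\pi$. The *concentrability* (Munos and Szepesvári, 2008; Chen and Jiang, 2019) and *coverability* (Xie et al., 2023) coefficients are
$$C(\mu)=\sup_{h,\pi}\left\|\frac{dq_h^\pi}{d\mu_h}\right\|_\infty,\qquad C_{\rm cov}=\inf_\mu C(\mu).$$
The uniformly random policy shows that $C_{\rm cov}\le A^H$ in every MDP. If all transitions have density at most $\bar p$ with respect to one probability measure, then $C_{\rm cov}\le A\bar p$.

**Smoothness of real functions.** The space $\mathcal C^{\nu,1}$ consists of the functions with bounded, Lipschitz derivatives up to order $\nu$. Its norm is the largest $L^\infty$ norm of a partial derivative of order at most $\nu+1$. Throughout,
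$$\alpha=\nu+1\ge2,\qquad\kappa=\frac{d-1}{\alpha},\qquad\sigma=\frac{d+3-\kappa}{2}\ge2,\qquad\gamma=2+\max\left\{\frac d\alpha,\frac{d-2}{\sigma}\right\}.$$
The *entropy* $\mathcal H(\mathcal G,\varepsilon)$ is the logarithm of the $\varepsilon$-covering number of $\mathcal G$ in the supremum norm on $\mathcal S$.

We call $V:\mathbb R^d\to\mathbb R$ *$\Lambda$-regular* if $|V|\le\Lambda$, $V$ is $\Lambda$-Lipschitz, and $V+\frac\Lambda2|\cdot|^2$ is convex. Averages and pointwise suprema preserve this property.

**Smoothness in MDPs.** Let $\mathcal F$ be the set of maps $F:\mathbb R^d\to\mathbb R^d$ with $F(\mathcal S)\subset\mathcal S$ and $\|F\|_{\mathcal C^{\nu,1}}\le L$. By Whitney's extension theorem, working on $\mathbb R^d$ instead of $\mathcal S$ changes $L$ by only a constant factor.

**Assumption 1** (Smooth dynamics). *For each $(h,a)$ there is a probability measure $\Pi_{h,a}$ on $\mathcal F$ such that $p_h(\cdot|s,a)$ is the law of $F(s)$ for $F\sim\Pi_{h,a}$. Each $R_h(\cdot,a)$ extends to $\mathbb R^d$ with $\mathcal C^{\nu,1}$ norm at most $L$.*

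The agent observes $F(s)$ but never $F$. The noise may be absent, discrete, multiplicative or infinite-dimensional.

Constants $c,C$ depend only on $d,\nu,L$. The symbols $\lesssim$ and $\widetilde{\mathcal O}$ also hide powers of the logarithms of $1/\varepsilon,K,A,H,1/\delta$.

The following observation is classical (see Cannarsa and Sinestrari, 2004). Let $V$ be $\Lambda$-regular and let $F$ have bounded first and second derivatives. If $p$ is a subgradient of $V$ at $F(x)$, then
$$V(F(s))\ge V(F(x))+\langle p,DF(x)(s-x)\rangle-C|p||s-x|^2-\tfrac\Lambda2|F(s)-F(x)|^2.\tag{1}$$
Hence $V\circ F$ is $C\Lambda$-regular. By induction, every $V_h^*$ has a $\Lambda$-regular extension with $\Lambda=C^H$. If the maps are $(1+C/H)$-Lipschitz, tracking the Lipschitz and convexity constants separately gives $\Lambda=\mathcal O(H^2)$.

We fix $\Lambda\ge1$ and let $\mathcal M$ be the class of MDPs that satisfy Assumption 1 and whose optimal value functions have $\Lambda$-regular extensions. For $\Lambda=C^H$, the second condition is no restriction.

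## 3 Multiscale representation

For a function $W$ of the next state, the possible conditional expectations form the class
$$\mathcal G_W=\left\{s\mapsto\int W(F(s))\,\Pi(dF):\ \Pi\text{ a probability measure on }\mathcal F\right\}.$$

### 3.1 Our Approach: Foundations

We first explain the exponent informally when $\nu$ is very large, so that a single map $F$ takes few bits to describe.

A function $g\in\mathcal G_V$ is an average of the functions $V\circ F$. It is therefore described to accuracy $\varepsilon$ by about $\varepsilon^{-2}$ sampled maps, in any dimension. This is Maurey's argument (Pisier, 1981; Barron, 1993). Related arguments that freeze the noise appear in Ng and Jordan (2000) and Reisinger and Zhang (2020).

Semiconvexity improves this count. The state space splits into $\eta^{-d}$ pieces of diameter $\eta$, on each of which $g$ is affine up to an error $\eta^2$. On one piece, the deviation of $V\circ F$ from its tangent plane is essentially nonnegative, is at most $\eta$, and has mean at most $\eta^2$. Its variance is thus at most $\eta^3$. The description length becomes $\eta^{-d}+\eta^3\varepsilon^{-2}$, which is smallest at $\eta=\varepsilon^{2/(d+3)}$.

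Finally, the agent observes the next state itself. It can split $V$ into scales and regress each scale separately, as in multilevel Monte Carlo (Heinrich, 2001). The labels at scale $\ell$ have size $\ell$. The critical scale $\ell=\eta$ then costs $\eta^{2-d}\varepsilon^{-2}=\varepsilon^{-4+10/(d+3)}$ samples.

### 3.2 Decomposition by Convolution

Let $\varphi_\ell$ be the density of $\mathcal N(0,\ell^2I_d)$.

**Definition 1.** *For $0<\ell\le1$, an $\ell$-detail is a function $W=V*\varphi_\ell-V'*\varphi_{2\ell}$, where $V,V'$ are $1$-regular and $|V-V'|\le3\ell$ on $\mathcal S$.*

An $\ell$-detail satisfies $|W|\le C\ell$ on $\mathcal S$. The next theorem is the main technical result.

**Theorem 1.** *Let $0<\varepsilon\le1$, let $\tau=\varepsilon^{1/\alpha}$, and let $W$ be an $\ell$-detail with $\ell\ge\varepsilon/2$. Then:*

- *(a) $\mathcal H(\mathcal G_W,\varepsilon)\lesssim\tau^{-d}+\ell^{-d}$;*
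- *(b) $\mathcal H(\mathcal G_W,\varepsilon)\lesssim\tau^{-d}+\varepsilon^{-2}$;*
- *(c) $\mathcal H(\mathcal G_W,\varepsilon)\lesssim\eta^{-d}+\ell^{-\kappa}\eta^3\varepsilon^{-2}$ whenever $2\alpha>d$ and $\sqrt\varepsilon\le\eta\le\tau$.*

*Consequently,*
$$\ell^2\,\mathcal H(\mathcal G_W,\varepsilon)\lesssim\varepsilon^{2-\gamma}.\tag{2}$$

Part (b) also controls the class $\mathcal V_h=\{V_h^M/\Lambda:M\in\mathcal M\}$ of normalized optimal value functions. We identify each of them with a fixed $1$-regular extension.

**Proposition 2.** *For $0<\varepsilon\le1$, we have $\mathcal H(\mathcal V_h,\varepsilon)\lesssim AH\big((H/\varepsilon)^2+(H/\varepsilon)^{d/\alpha}\big)$.*

Both results are proved in Appendix A. To use them, set $\ell_j=2^{-j}$ for $0\le j\le J=\lceil\log_2(1/\varepsilon)\rceil$. For each $j$, fix a smallest $\ell_j$-cover of $\mathcal V_{h+1}$ made of its own elements. Given $M$, let $V^{(j)}$ be the element of this cover nearest to $V_{h+1}^M/\Lambda$, and let $V^{(-1)}=0$. Then
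$$W_{h,j}^M=V^{(j)}*\varphi_{\ell_j}-V^{(j-1)}*\varphi_{2\ell_j}$$
is an $\ell_j$-detail. The sum over $j$ telescopes, so
$$\Big|V_{h+1}^M-\Lambda\sum_{j=0}^JW_{h,j}^M\Big|\le C\Lambda\varepsilon\quad\text{on }\mathcal S.\tag{3}$$
The dictionaries $\mathcal W_{h,j}=\{W_{h,j}^M:M\in\mathcal M\}$ are finite, and Proposition 2 gives
$$\ell_j^2\log|\mathcal W_{h,j}|\lesssim AH^{1+\gamma}\varepsilon^{2-\gamma}.\tag{4}$$

## 4 Algorithms

The algorithm keeps the models that predict every detail well. There are two kinds of *test* $t$, each attached to a stage $h$ and an action $a$.

- For every $W\in\mathcal W_{h,j}$, a transition test has label $W(s_{h+1})$. Model $M$ predicts $P_h^MW(\cdot,a)$.
- The reward test has the observed reward as its label. Model $M$ predicts $R_h^M(\cdot,a)$.

Let $\mathcal N_t$ be a smallest $\varepsilon$-cover of the possible predictions, made of such predictions. Let $f_t^M\in\mathcal N_t$ be nearest to the prediction of $M$. With $y_t^i$ the label in sample $i$, the loss is
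$$\mathcal L_t(f)=\sum_{i:\,a_h^i=a}\big(f(s_h^i)-y_t^i\big)^2.$$
A model *passes* if $\mathcal L_t(f_t^M)\le\min_{f\in\mathcal N_t}\mathcal L_t(f)+\beta$ for every test.

> **Algorithm 1: Multiscale model elimination.** Set $\varepsilon=K^{-1/\gamma}$, and take $\beta$ from (9).
>
> *Online.* In episode $k$, choose a model $M^k$ that passes on the past data and maximizes $V_1^M(s_1)$, up to $1/K$, among such models. Play $\pi^{M^k}$.
>
> *Offline.* Return $\pi^M$ for any model $M$ that passes.
>
> If no model passes, use an arbitrary policy.

The outer loop is the optimistic elimination scheme of Ayoub et al. (2020) and Jin et al. (2021). The new element is the family of tests.

### 4.1 Theoretical Guarantees

**Theorem 3.** *Let the true MDP belong to $\mathcal M$, and put $\mathsf P=A\Lambda H^{(3+\gamma)/2}$. With probability at least $1-\delta$, the online version of Algorithm 1 satisfies*
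$$\mathrm{Reg}_K\le\widetilde{\mathcal O}\Big(\mathsf P\sqrt{C_{\rm cov}}\,K^{1-1/\gamma}+H^2C_{\rm cov}\sqrt K\Big).$$
*With the same probability, the offline version returns a policy $\widehat\pi$ with*
$$V_1^*(s_1)-V_1^{\widehat\pi}(s_1)\le\widetilde{\mathcal O}\Big(\mathsf P\sqrt{C(\mu)}\,K^{-1/\gamma}\Big).$$

The proof is in Appendix B. The algorithm needs neither $\mu$ nor the coverage coefficients, and $\mu$ need not have a density.

### 4.2 Tightness of the result and comparison with state of the art

**Theorem 4.** *Let $A=2$ and $H\ge3$, and let $L,\Lambda$ exceed constants depending only on $d,\nu$. For every algorithm that makes $n\ge2$ adaptive queries to a generative model, there is an MDP in $\mathcal M$ on which*
$$\mathbb E\big[V_1^*(s_1)-V_1^{\widehat\pi}(s_1)\big]\ge\frac{c\,n^{-1/\gamma}}{\sqrt{\log n}}.$$
*This holds even if the rewards are known and the occupancy $\mu$ of the uniformly random policy has $C(\mu)\le4$.*

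The proof is in Appendix C. A generative model can simulate online episodes and offline data from this $\mu$, and duplicating an action extends the bound to larger $A$. Since $C_{\rm cov}\le A^H$, we obtain a statement with no coverage assumption.

**Corollary 5.** *Fix $d$, $\nu\ge1$, $A\ge2$, $H\ge3$ and a sufficiently large $L$. Under Assumption 1 alone, the minimax expected regret is $\widetilde\Theta(K^{1-1/\gamma})$ and the minimax sample complexity is $\widetilde\Theta(\varepsilon^{-\gamma})$.*

If $d\le2$ or $2\alpha\le d$, then $\gamma=2+d/(\nu+1)$. The rate of Maran et al. (2024b) is then attained without a smooth Bellman operator and without a generative model. If $2\alpha>d$, then $\kappa<2$ and hence $\gamma<4$.

Neither model class contains the other. Maran et al. also allow continuous actions, and their guarantee is uniform over initial states. Under Assumption 1, a uniform guarantee cannot have an exponent bounded in $d$ (Remark 2).

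The quantity $(d+3)/2$ is known from the approximation of zonoids (Bourgain and Lindenstrauss, 1988; Matoušek, 1996) and from shallow ReLU networks (Bach, 2017; Parhi and Nowak, 2023; Siegel and Xu, 2024). That theory corresponds to $V=|\cdot|$ and affine maps. Theorem 1 treats arbitrary regular functions composed with nonlinear maps. The replacement of $d$ by $d-2$ in $\gamma$ comes from observing the next state.

Using a simulator to plan at a single state is a different problem from returning a policy. For the former, see Kearns et al. (2002) and the minimax results of Belomestny (2026).

## 5 Conclusions and future works

Under coverage, smooth dynamics are enough to keep the sample complexity exponent bounded in the dimension. The kinks created by the maximum over actions cost nothing at moderate smoothness. At high smoothness and $d\ge3$, they determine the rate.

**Future work.** The main open question is whether a polynomial-time algorithm attains the same exponent. We have also not determined the optimal dependence on $H$, $A$ and $C_{\rm cov}$, or the exponent for continuous actions.

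## Appendix A: Entropy bounds

The classical facts (F1)–(F4) are stated in Appendix D.

### A.1 Proof of Theorem 1

It suffices to build covers of radius $\lesssim\varepsilon$. Indeed, replacing $\varepsilon$ by $\varepsilon/r$ and $\eta$ by $\eta/r^{1/\alpha}$, for a polylogarithmic $r$, preserves the hypotheses and the bounds. We bound each entropy by the number of bits needed to describe $g=\mathbb E_{F\sim\Pi}[W\circ F]$.

For real $x,y$, we have $|\varphi_\ell(x+iy)|=e^{|y|^2/2\ell^2}\varphi_\ell(x)$ and $\int\varphi_\ell(x+iy)\,dx=1$. Hence
$$|(V*\varphi_\ell)(x+iy)-V(x)|\le\sqrt d\,\ell\,e^{|y|^2/2\ell^2}.$$
Thus $W$ is entire, and for every fixed $C_0$,
$$|W(z)|\le C\ell\qquad\text{for }z\in\mathbb C^d\text{ with }\operatorname{dist}(z,\mathcal S)\le C_0\ell.\tag{5}$$
On $\mathbb R^d$, the function $W$ is $2$-Lipschitz, and both convolutions in its definition are smooth and $1$-regular.

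**Part I: Proof of (a).** Tile $\mathcal S$ by cubes of side $\lambda\asymp\min\{\ell,\tau\}$. On each cube, replace $F$ by its degree-$\nu$ Taylor polynomial $T$ at the center $z$. This changes $W\circ F$ by at most $C\varepsilon$.

On the complex polydisc of radius $\lambda$ around $z$, we have $|T-F(z)|\le C\ell$, so $W\circ T$ is bounded there by (5). By Cauchy's estimates, truncating its power series at degree $\mathcal O(\log(2/\varepsilon))$ gives error at most $\varepsilon$ on the cube.

After averaging over $F$, the function $g$ is within $C\varepsilon$ of a bounded element of a fixed linear space of dimension $\lesssim\lambda^{-d}$. Now apply (F1).

**Part II: A finite expansion.** Tile $\mathcal S$ by cubes $I$ of side $\rho=2/\lfloor\ell^{-1/\alpha}\rfloor$. Then $\rho^\alpha\asymp\ell$ and $\tau\le\rho\le2$. Put $\mathcal S'=[-11d,11d]^d$.

Take the degree-$\nu$ Taylor polynomials of $F$ at the points of $\rho\mathbb Z^d$, and round their coefficients to multiples of $\rho^\alpha$. Glue them with a fixed smooth partition of unity at scale $\rho$, and call the result $T$. Taylor's theorem and the Leibniz rule give, on $\mathcal S'$,
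$$F=T+\ell G,\qquad|\partial^{\mathbf m}G|\le C\rho^{-|\mathbf m|}\quad\text{for }|\mathbf m|\le\alpha.$$
Since $\alpha\ge2$, the first and second derivatives of $T$ are bounded by $C$. There are finitely many possibilities for $T$ on $\mathcal S'$, and we write $p_T$ for their probabilities under $\Pi$. The restriction of $T$ to one cube is described by $\mathcal O(\log(2/\varepsilon))$ bits.

Fix a cube of constant size containing the range of every such $G$. Let $t_k$ be its tensor Chebyshev nodes, with $\mathcal O(\log(2/\varepsilon))$ nodes per coordinate, and let $l_k$ be the Lagrange basis. Apply (5) and (F2) to $t\mapsto W(T(s)+\ell t)$. For $s\in\mathcal S$ this gives
$$\Big|W(F(s))-\sum_kw_{T,k}(s)\,l_k(G(s))\Big|\le\varepsilon,\qquad w_{T,k}:=W(T+\ell t_k),\qquad|w_{T,k}(s)|\le C\ell.$$
By (F2) and the chain rule, $|\partial^{\mathbf m}(l_k\circ G)|\lesssim\rho^{-|\mathbf m|}$ for $|\mathbf m|\le\alpha$.

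Fix $I$. Multiply $l_k\circ G$ by a cutoff that equals one on $I$ and is supported inside the concentric cube of side $3\rho$. Extend the product periodically, and take its Fourier sum of order $N=\lceil\rho/\tau\rceil$. By (F3), the error is $\lesssim N^{-\alpha}\le C\varepsilon/\ell$, and the absolute sum of the coefficients is $\lesssim\Omega:=N^{\max\{d/2-\alpha,0\}}$.

Averaging over $F$, we obtain on $I$
$$\Big|g-\sum_{T,k,\psi}\theta_{T,k,\psi}\,w_{T,k}\,\psi\Big|\lesssim\varepsilon,\qquad\sum_{k,\psi}|\theta_{T,k,\psi}|\lesssim\Omega\,p_T.\tag{6}$$
Here $\psi$ ranges over $\mathcal O(N^d)$ sines and cosines of frequency at most $C/\tau$.

**Part III: Proof of (b).** Sample triples $(T,k,\psi)$ with probability proportional to $|\theta_{T,k,\psi}|$. Each sample gives an unbiased estimate of the sum in (6), of size $\lesssim\Omega\ell$.

These estimates have Lipschitz constants polynomial in $1/\varepsilon$. By Hoeffding's inequality and a union bound over a fine grid, some average of $\lesssim(\Omega\ell/\varepsilon)^2$ samples has error at most $\varepsilon$ on all of $I$.

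Each sampled term, restricted to $I$ and with its weight rounded, takes $\lesssim1$ bits. The total over all cubes is $\lesssim\rho^{2\alpha-d}\Omega^2\varepsilon^{-2}$. This is at most $C\tau^{-d}$ if $2\alpha\le d$, and at most $C\varepsilon^{-2}$ otherwise.

**Part IV: Convex majorants.** From now on $2\alpha>d$, so $\Omega=1$. Write
$$D_u(s,x)=u(s)-u(x)-\langle\nabla u(x),s-x\rangle.$$
For a large constant $C_1$, define
$$u_T(s)=\sum_k\Big[(V*\varphi_\ell+V'*\varphi_{2\ell})(T(s)+\ell t_k)+C_1|s|^2\Big],\qquad\bar u=\sum_Tp_Tu_T.$$
By (1), on $\mathcal S'$ the function $u_T$ is $1$-strongly convex, and the functions $u_T\pm w_{T,k}$ are convex. In particular,
$$|D_{w_{T,k}}|\le D_{u_T}.$$
Both $u_T$ and $\bar u$ have Lipschitz constant $\lesssim1$.

We choose base points as in Dudley (1974). Let $X\subset\mathcal S$ be maximal subject to the points $x+\nabla\bar u(x)$ being $\eta$-separated. Then $|X|\lesssim\eta^{-d}$. For each $s\in\mathcal S$, some $x\in X$ satisfies
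$$|(s-x)+(\nabla\bar u(s)-\nabla\bar u(x))|\le\eta.$$
The inner product of the two summands is $D_{\bar u}(s,x)+D_{\bar u}(x,s)$, a sum of nonnegative terms. Expanding the square therefore gives $|s-x|\le\eta$ and $D_{\bar u}(s,x)\le\eta^2$.

Record each $x\in X$ to accuracy $\eta$, and the tangent plane of $\bar u$ at $x$ to accuracy $\eta^2$ on $\mathcal S$. This takes $\lesssim\eta^{-d}$ bits. Among the points whose recorded position is within $2\eta$ of $s$, let $x(s)$ have the highest recorded plane at $s$. The record determines the index of $x(s)$, and
$$|s-x(s)|\le3\eta,\qquad D_{\bar u}(s,x(s))\le3\eta^2.\tag{7}$$

For a cube $I$ with center $z$ and a differentiable convex function $u$, define
$$\Delta_Iu=\sum_{i=1}^d\big[u(z+5d\rho\,\mathbf e_i)+u(z-5d\rho\,\mathbf e_i)-2u(z)\big].$$
The cube $z+[-5\rho,5\rho]^d$ lies in the convex hull of the points $z\pm5d\rho\,\mathbf e_i$. Hence $0\le D_u(\cdot,z)\le\Delta_Iu$ on that cube. By convexity, $|\nabla u-\nabla u(z)|\le\Delta_Iu/\rho$ on $z+[-4\rho,4\rho]^d$. Since $\eta\le\rho$, this gives the first inequality in
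$$D_{u_T}(s,x(s))\le\frac{6\eta}{\rho}\Delta_Iu_T\quad(s\in I),\qquad\qquad\sum_I\Delta_I\bar u\lesssim\rho^{2-d}.\tag{8}$$
For the second, sum the $i$-th term of $\Delta_I\bar u$ along a row of cubes in direction $\mathbf e_i$. The sum telescopes to at most $10d$ increments, each of size $\lesssim\rho$, and there are $\mathcal O(\rho^{1-d})$ rows.

**Part V: Proof of (c).** On $I$, sample $(T,k,\psi)$ with probability $q_{T,k,\psi}=|\theta_{T,k,\psi}|\Delta_Iu_T/Z_I$. By (6) and the linearity of $\Delta_I$, the normalizing constant satisfies $Z_I\lesssim\Delta_I\bar u$. Consider
$$Y(s)=\frac{\theta_{T,k,\psi}}{q_{T,k,\psi}}\,D_{w_{T,k}}(s,x(s))\,\psi(s).$$
By (6), (7) and (8),
$$|Y(s)|\le\frac{6Z_I\eta}{\rho},\qquad\mathbb E|Y(s)|\lesssim D_{\bar u}(s,x(s))\lesssim\eta^2,\qquad\mathbb EY(s)^2\lesssim\frac{Z_I\eta^3}{\rho}.$$

Strong convexity gives $\Delta_Iu_T\ge\rho^2$, so the weights $\theta/q$ are bounded by a polynomial in $1/\varepsilon$. The same is true of the Lipschitz constant of $Y$ on each piece $\{s\in I:x(s)=x\}$. Apply Bernstein's inequality on a fine net of each piece, and recall that $\eta^2\ge\varepsilon$. We find a sample of size
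$$n_I\lesssim1+\frac{Z_I\eta^3}{\rho\varepsilon^2}$$
whose average of $Y$ is within $\varepsilon$ of $\mathbb EY$ on all of $I$.

Let $\widehat g_I$ be the average of $(\theta/q)\,w_{T,k}\psi$ over this sample. It takes $\lesssim n_I$ bits to describe. On the piece with base point $x$, split every $w_{T,k}$ into $D_{w_{T,k}}(\cdot,x)$ and its tangent plane at $x$. This shows that $g-\widehat g_I$ is within $\lesssim\varepsilon$ of a sum of affine functions multiplied by functions $\psi$.

The coefficients of that sum have total size polynomial in $1/\varepsilon$. Its frequencies are at most $C/\eta$, and the piece lies in a recorded ball of radius $2\eta$. On this ball, the sum is therefore within $\varepsilon$ of a polynomial of degree $\mathcal O(\log(2/\varepsilon))$, which takes $\lesssim1$ bits by (F1).

There are $\mathcal O(|X|)$ nonempty pieces, because $\eta\le\rho$. By (8), the total number of bits is
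$$\lesssim\eta^{-d}+\sum_In_I\lesssim\eta^{-d}+\rho^{1-d}\eta^3\varepsilon^{-2}.$$
This is (c), since $\rho^{1-d}\asymp\ell^{-\kappa}$.

**Part VI: Proof of (2).** Note that $\tau^{-d}\le\varepsilon^{2-\gamma}$. If $2\alpha\le d$, then $\varepsilon^{-2}\le\tau^{-d}$, and (b) suffices.

Otherwise, set $\eta=\varepsilon^{1/\min\{\alpha,\sigma\}}\in[\sqrt\varepsilon,\tau]$. Then $\eta^{2-d}\le\varepsilon^{2-\gamma}$ and $\varepsilon^{-2}\le\eta^{-(d+3-\kappa)}$.

- If $\ell\ge\eta$, part (a) bounds the left side of (2) by $\lesssim\tau^{-d}+1+\eta^{2-d}$.
- If $\ell<\eta$, part (c) and $\kappa<2$ bound it by $\lesssim\eta^{2-d}+\eta^{5-\kappa}\varepsilon^{-2}\le2\eta^{2-d}$. ∎

### A.2 Proof of Proposition 2

Any $1$-regular $V$ is within $C\varepsilon$ of a sum of $J+1$ details, namely $V*\varphi_1$ and the functions $V*\varphi_{\ell_j}-V*\varphi_{2\ell_j}$ for $1\le j\le J$. Theorem 1(b) thus gives $\mathcal H(\mathcal G_V,\varepsilon)\lesssim\varepsilon^{-2}+\varepsilon^{-d/\alpha}$. By (F1), the possible rewards satisfy the same bound.

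We partition $\mathcal M$ backward in $h$. Suppose that within one class the functions $V_{h+1}^M/\Lambda$ differ by at most $r$ on $\mathcal S$. Their pointwise supremum $V$ is $1$-regular, and
$$Q_h^M/\Lambda=R_h^M/\Lambda+P_h^MV-P_h^M\big(V-V_{h+1}^M/\Lambda\big).$$
The subtracted term lies in $[0,r]$ for every model in the class.

Refine the class so that, for each action, each of the first two terms varies by at most $\varepsilon/(2H)$. The logarithm of the number of subclasses is $\lesssim A\big((H/\varepsilon)^2+(H/\varepsilon)^{d/\alpha}\big)$. Within a subclass, the functions $V_h^M/\Lambda$ differ by at most $r+\varepsilon/H$. Starting from $r=0$ at stage $H+1$ proves the claim. ∎

## Appendix B: Proof of Theorem 3

**Part I: The tests.** Let $b_t$ bound the labels and predictions of test $t$. We take $b_t=C\ell_j$ at level $j$, and $b_t=1$ for rewards. Give each reward test failure probability $\delta_t=\delta/(AH(J+2))$. For a test at level $j$, divide this further by $|\mathcal W_{h,j}|$. These probabilities sum to at most $\delta$. Define
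$$\beta_0=\max_t32b_t^2\log\frac{2|\mathcal N_t|}{\delta_t},\qquad\beta=2K\varepsilon^2+2\beta_0.\tag{9}$$
Since $K\varepsilon^2=\varepsilon^{2-\gamma}$, equations (2) and (4) and fact (F1) give $\beta\lesssim AH^{1+\gamma}K\varepsilon^2$.

Let $q_h^i$ be the law of $(s_h^i,a_h^i)$ given the earlier samples. It is $q_h^{\pi^i}$ online and $\mu_h$ offline. Fix a test, let $g$ be its true regression function, and put
$$\mathcal D(f)=\sum_i\mathbb E_{q_h^i}\big[\mathbf 1\{a_h=a\}(f-g)^2(s_h)\big],$$
where the sum runs over the data collected so far.

Each increment of $\mathcal L_t(f)-\mathcal L_t(g)$ is bounded by $4b_t^2$. Its conditional mean is the corresponding term of $\mathcal D(f)$, and its conditional second moment is at most $16b_t^2$ times that mean. Apply (F4) with $\lambda=1/(32b_t^2)$. With probability at least $1-\delta$, for all tests, all times and all $f\in\mathcal N_t$,
$$\tfrac12\mathcal D(f)-\beta_0\le\mathcal L_t(f)-\mathcal L_t(g)\le\tfrac32\mathcal D(f)+\beta_0.$$
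We work on this event.

The rounded prediction of the true model has $\mathcal D\le K\varepsilon^2$, so the true model always passes. Comparing with it shows that every passing model has $\mathcal D(f_t^M)\le4\beta$. The unrounded prediction of such a model then has $\mathcal D\le8\beta+2K\varepsilon^2\le9\beta$.

**Part II: The Bellman error.** Define
$$\mathcal E_h^M=Q_h^M-R_h-P_hV_{h+1}^M=(R_h^M-R_h)+(P_h^M-P_h)V_{h+1}^M,$$
so that $|\mathcal E_h^M|\le H$. Insert (3), apply Cauchy–Schwarz over the levels, and sum over the actions. Every passing model satisfies
$$\sum_i\mathbb E_{q_h^i}\big[(\mathcal E_h^M)^2\big]\le B,\qquad\text{where }B\lesssim A^2\Lambda^2H^{1+\gamma}K\varepsilon^2.\tag{10}$$
Telescoping along a trajectory gives, for every policy $\pi$,
$$V_1^M(s_1)-V_1^\pi(s_1)\ge\sum_h\mathbb E_{q_h^\pi}\mathcal E_h^M,\tag{11}$$
with equality for $\pi=\pi^M$.

**Part III: Offline data.** Apply (11) to an optimal policy and to $\pi^M$. By (10), each expectation has absolute value at most $\sqrt{C(\mu)B/K}$. The suboptimality is therefore at most $2H\sqrt{C(\mu)B/K}$, as claimed.

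**Part IV: Online data.** This step is the potential argument of Xie et al. (2023). Optimism and (11) give
$$\mathrm{Reg}_K\le1+\sum_{h,k}\mathbb E_{q_h^k}\big|\mathcal E_h^{M^k}\big|.$$
Choose $\mu$ with $\bar C:=C(\mu)\le2C_{\rm cov}$, and fix $h$. Put $f_k=dq_h^k/d\mu_h\le\bar C$ and $\Sigma_k=\bar C+\sum_{i<k}f_i$.

Since $f_k/\Sigma_k\le2\log(\Sigma_{k+1}/\Sigma_k)$, we have $\sum_kf_k^2/\Sigma_k\le2\bar C\log(K+1)$. By (10), we also have $\int\Sigma_k(\mathcal E_h^{M^k})^2d\mu_h\le\bar CH^2+B$. Cauchy–Schwarz now yields
$$\sum_k\int f_k\big|\mathcal E_h^{M^k}\big|\,d\mu_h\le\sqrt{2\bar CK(\bar CH^2+B)\log(K+1)}.$$
Summing over $h$ completes the proof. ∎

## Appendix C: Proofs from Section 4.2

We build two families of MDPs, one for each term of $\gamma$. In both, the actions are $\pm1$, and the first transition draws $s_2$ uniformly from $\mathcal S$. The second transition leads to $(y,0,\dots,0)$, and only the law of $y$ is unknown. Reward is paid only at stage three, and later transitions go to the origin. Maps and rewards are extended outside $\mathcal S$ with a fixed smooth cutoff.

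The uniformly random policy then has $C(\mu)\le4$. By (1), the value functions are regular with a constant independent of $H$.

### C.1 A testing lemma

We use Assouad's method on a large subset of the hypercube. Let $\theta^j$ denote $\theta$ with coordinate $j$ flipped.

**Lemma 6.** *Consider such MDPs indexed by $\Theta\subset\{\pm1\}^N$, where $|\Theta|\ge\frac782^N$. Suppose that:*

1. *There are disjoint sets $E_j\subset\mathcal S$, each of volume at least $c/N$, on which $Q_2^*(s,\theta_j)-Q_2^*(s,-\theta_j)\ge\Delta$.*
2. *For all $\theta\in\Theta$ and $(s,a)$, we have $\sum_{j:\theta^j\in\Theta}\mathrm{KL}\big(p_\theta(\cdot|s,a)\,\|\,p_{\theta^j}(\cdot|s,a)\big)\le\mathcal I$.*

*If $n\mathcal I\le N/8$, then every algorithm with $n$ queries has expected suboptimality at least $c'\Delta$ for some $\theta\in\Theta$.*

*Proof.* Let $\mathbb P_\theta$ be the law of the transcript. By the chain rule, $\sum_{j:\theta^j\in\Theta}\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^j})\le n\mathcal I$. Let $\widehat\theta_j$ be the action that the returned policy plays more often on $E_j$.

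Draw $\theta$ from the full hypercube and $j$ from $\{1,\dots,N\}$, uniformly. The event $U=\{\theta,\theta^j\in\Theta\}$ has probability at least $3/4$ and is invariant under flipping coordinate $j$. By the inequalities of Pinsker and Jensen,
$$2\,\mathbb E\big[\mathbf 1_U\,\mathbb P_\theta(\widehat\theta_j\ne\theta_j)\big]\ge\frac34-\sqrt{\frac{n\mathcal I}{2N}}\ge\frac12.$$
Hence some $\theta\in\Theta$ has at least $N/4$ wrong coordinates in expectation. Each of them costs at least $2^{-d-1}\Delta\operatorname{vol}(E_j)$. ∎

For a cube $I$, let $\chi_I:\mathbb R^d\to[0,1]$ be a rescaled copy of a fixed smooth function, supported inside $I$ and equal to one on the concentric cube of half the side.

### C.2 The exponent $2+d/\alpha$

Tile $\mathcal S$ by $N\asymp\eta^{-d}$ cubes $I_j$ of side $\eta$, and let the reward be $(1+y)/2$. With probability $1/2$, let $y$ be uniform on $[-1,1]$. Otherwise let
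$$y=b+a\eta^\alpha\sum_j\theta_j\chi_{I_j}(s),$$
where $b$ has a fixed smooth density supported in $[-1/2,1/2]$. These maps have bounded $\mathcal C^{\nu,1}$ norm.

On the central part of $I_j$, action $\theta_j$ is better by $\eta^\alpha/2$. The density of $y$ is at least $1/4$. Flipping $\theta_j$ changes it by at most $C\eta^\alpha$, and only when $s\in I_j$. Thus $\mathcal I\le C\eta^{2\alpha}$. Lemma 6, with $\eta$ a small multiple of $n^{-1/(2\alpha+d)}$, gives the lower bound $cn^{-\alpha/(2\alpha+d)}$.

### C.3 The exponent $2+(d-2)/\sigma$

Now the reward is $(1+ay)/2$, so that $V_3^*=(1+|y|)/2$. We hide the signs in oscillations of a distribution over hyperplanes. Such nearly invisible oscillations are familiar from tomography (Logan, 1975).

**The construction.** Let $\eta$ be small, and tile $\mathcal S$ by cubes $I$ of side $\rho\asymp\eta^{1/\alpha}$. Inside each concentric cube of side $\rho/4$, place a lattice of spacing $C_2\eta$, where $C_2$ is a large constant. This gives points $x_1,\dots,x_N$ with $N\asymp\eta^{-d}$.

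Fix a smooth density $\phi$ supported in $[\frac1{8d},\frac1{4d}]^d$. Choose $\zeta_0\in\mathcal C_c^\infty(-2,2)$ such that its derivative $\zeta=\zeta_0^{(d+1)}$ satisfies
$$\int(|v+1|-|v-1|)\,\zeta(v)\,dv=2\zeta_0^{(d-1)}(-1)-2\zeta_0^{(d-1)}(1)=1.$$
For a small constant $c_1$, define
$$\Xi_I(w,b)=\lambda\sum_{j:\,x_j\in I}\theta_j\,\zeta\Big(\frac{b+\langle w,x_j\rangle}{\eta}\Big),\qquad\lambda=\frac{c_1(\eta/\rho)^{(d-1)/2}}{\sqrt{\log(1/\eta)}}.$$
Let $\Theta$ be the set of sign vectors for which $|\Xi_I(w,b)|\le1$ for all $I$, all $w\in\operatorname{supp}\phi$ and all $|b|\le1/2$.

Since $w_1\ge1/(8d)$, each of these sums has at most $C(\rho/\eta)^{d-1}$ nonzero terms. For uniform signs, Hoeffding's inequality gives $\Pr(|\Xi_I(w,b)|>1/2)\le2\eta^{c/c_1^2}$. The functions $\Xi_I$ are $\eta^{-C}$-Lipschitz. A union bound over the cubes and a fine grid therefore shows that $|\Theta|\ge\frac782^N$ when $c_1$ is small.

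For $\theta\in\Theta$ and action $a$, the random map is drawn as follows.

- With probability $1/2$, it is a constant. Its value has the Cauchy law of scale $\eta$, conditioned on $[-1,1]$.
- Otherwise, draw $w\sim\phi$ and $b\sim\mathrm{Unif}[-\frac12,\frac12]$ independently. Given $(w,b)$, draw independent signs $\xi_I$ with means $a\,\Xi_I(w,b)$. Set
$$y(s)=\langle w,s\rangle+b+\eta\sum_I\xi_I\chi_I(s).$$

These maps take values in $[-1,1]$ on $\mathcal S$. Their $\mathcal C^{\nu,1}$ norms are bounded because $\eta\asymp\rho^\alpha$.

**The observed law.** For $s\in I$, write $v=y/\eta$ and $u_j=(s-x_j)/\eta$, and define
$$\Psi(u,v)=\int\phi(w)\,\zeta(v-\langle w,u\rangle)\,dw.$$
The function $\Xi_I$ vanishes unless $|b|\le1/4+2\eta<1/2$. Integrating over $w$, $b$ and $\xi_I$ therefore gives the density
$$p_\theta(y|s,a)=p_0(y|s)+\frac{a\lambda}{4}\sum_{j:\,x_j\in I}\theta_j\big[\Psi(u_j,v-\chi_I(s))-\Psi(u_j,v+\chi_I(s))\big],\tag{12}$$
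where $p_0$ depends on neither $\theta$ nor $a$.

For $u\ne0$, the density of $\langle w,u\rangle$ has $(d+1)$-st derivative bounded by $C|u|^{-d-2}$. Moving the $d+1$ derivatives from $\zeta_0$ onto this density, and using also $|\Psi|\le\|\zeta\|_\infty$, we get
$$|\Psi(u,v)|\le C(1+|u|)^{-d-2}\,\mathbf 1\{|v|\le2+|u|\}.\tag{13}$$

**The gap.** Let $\psi(u)=\int(|v+1|-|v-1|)\Psi(u,v)\,dv$. This function is continuous and $\psi(0)=1$. By (13), $|\psi(u)|\le C(1+|u|)^{-d-1}$. Where $\chi_I(s)=1$, equation (12) gives
$$Q_2^*(s,1)-Q_2^*(s,-1)=\frac{\lambda\eta^2}{4}\sum_{j:\,x_j\in I}\theta_j\psi(u_j).$$
Choose $r_0\le1$ such that $\psi\ge1/2$ on the ball of radius $r_0$, and let $E_j$ be the ball of radius $r_0\eta$ around $x_j$. For large $C_2$, we have $\sum_{i\ne j}|\psi(u_i)|\le1/4$ on $E_j$. The first condition of Lemma 6 thus holds with $\Delta=\lambda\eta^2/16$.

**The information.** The Cauchy component ensures that $p_\theta(y|s,a)\ge1/(2\pi\eta(1+v^2))$ on $[-1,1]$. Bound the KL divergence by the $\chi^2$ divergence, and use (12), (13) and $dy=\eta\,dv$. At every $(s,a)$,
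$$\mathrm{KL}(p_\theta\|p_{\theta^j})\le C\lambda^2\eta^2(1+|u_j|)^{-2d-4}\int_{|v|\le3+|u_j|}(1+v^2)\,dv\le C\lambda^2\eta^2(1+|u_j|)^{-2d-1}.$$
The points $u_j$ are $1$-separated, so summing over $j$ gives $\mathcal I\le C\lambda^2\eta^2$.

**Conclusion.** We have $\lambda\asymp\eta^{\sigma-2}/\sqrt{\log(1/\eta)}$. The condition $n\mathcal I\le N/8$ therefore holds when $\eta$ is a small multiple of $n^{-1/(2\sigma+d-2)}$. Lemma 6 gives expected suboptimality at least
$$c\lambda\eta^2\ge\frac{c'\,n^{-\sigma/(2\sigma+d-2)}}{\sqrt{\log n}}.$$
Together with Appendix C.2, this proves Theorem 4. ∎

**Remark 2** (Uniform guarantees). In the same construction, take $\lambda$ to be a small constant and $\theta\in\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_N\}$. The information bound gives $\sum_{j,\pm}\mathrm{KL}(\mathbb P_0\|\mathbb P_{\pm\mathbf e_j})\le Cn\eta^2$. If $n\le c\eta^{-d-2}$, then for some $j$ both laws $\mathbb P_{\pm\mathbf e_j}$ are within total variation $1/4$ of $\mathbb P_0$. Under one of them, the policy loses at least $c\eta^2$ in expectation at $x_j$. Being $\varepsilon$-optimal at every second-stage state thus requires $\Omega(\varepsilon^{-1-d/2})$ queries.

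## Appendix D: Auxiliary Results

**(F1)** The ball of radius $b$ in an $m$-dimensional normed space has $\varepsilon$-entropy at most $m\log(1+2b/\varepsilon)$. The ball of radius $L$ in $\mathcal C^{\nu,1}(\mathcal S)$ has $\varepsilon$-entropy at most $C\varepsilon^{-d/\alpha}$ in the supremum norm (Kolmogorov and Tikhomirov, 1959).

**(F2)** On a fixed cube $[-r,r]^d$, interpolation at $m\ge2$ Chebyshev nodes per coordinate has Lebesgue constant $\mathcal O(\log^dm)$. Consequently, an entire function bounded by $b$ on the polydisc of radius $2r$ is interpolated with error $\mathcal O(b2^{-m}\log^dm)$. By Markov's inequality, the derivatives of order $i$ of the Lagrange basis are $\mathcal O(m^{2i}\log^dm)$ on the cube.

**(F3)** If $f$ is periodic on the unit cube with $\|f\|_{\mathcal C^{\nu,1}}\le1$, its Fourier sum over $|\xi|_\infty\le N$ has uniform error $\mathcal O(N^{-\alpha}\log^d(N+1))$. Moreover, Parseval's identity and Cauchy–Schwarz give
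$$\sum_{|\xi|_\infty\le N}|\widehat f(\xi)|\le C\Big(\sum_{|\xi|_\infty\le N}(1+|\xi|)^{-2\alpha}\Big)^{1/2}\le CN^{\max\{d/2-\alpha,0\}}\sqrt{\log(N+1)}.$$
The approximation statements in (F2) and (F3) follow by applying the one-dimensional results in DeVore and Lorentz (1993) to each coordinate.

**(F4)** (Freedman, 1975.) Let $Z_i$ be martingale differences with $|Z_i|\le b$ and conditional variances $v_i$, and fix $0<\lambda\le1/b$. With probability at least $1-\delta$, for all $k$,
$$\Big|\sum_{i\le k}Z_i\Big|\le\lambda\sum_{i\le k}v_i+\frac{\log(2/\delta)}{\lambda}.$$
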